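# Order optimality of the damped projection method for split common fixed point problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the worst-case number of operator evaluations needed to solve the split common fixed point problem in an infinite-dimensional Hilbert space. The number of directed operators is fixed, the linear operator has norm at most one, and some solution has norm at most $D$. Order $D^2/\varepsilon^2$ evaluations are necessary and sufficient to reduce the residual to $\varepsilon$. The lower bound holds for every randomized algorithm, already for one firmly nonexpansive operator and one half-space, so the $D/\varepsilon$ complexity of a single operator does not extend to two. Under a Hölder error bound of order $\gamma$ whose constant is not too small, order $\varepsilon^{-(4-2\gamma)/\gamma}$ evaluations are necessary and sufficient to approximate the minimum-norm solution within $\varepsilon$. The cyclic damped projection method attains both orders without knowing the error bound. Matching bounds are also obtained for a single firmly nonexpansive operator and for linearly regular split feasibility problems.

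## 1 Introduction

Let $A:\mathcal H\to\mathcal K$ be a bounded linear operator between real Hilbert spaces. The split feasibility problem [1] asks for a point of a closed convex set $C$ whose image under $A$ lies in a closed convex set $Q$. Its standard solver is Byrne's CQ algorithm [2]. Censor and Segal [3] replaced the two sets by fixed point sets, which leads to the split common fixed point problem (SCFP):

$$\text{find } x\in\Omega:=\Big\{x\in\bigcap_{i=1}^p\operatorname{Fix}(U_i):\ Ax\in\bigcap_{i=1}^p\operatorname{Fix}(T_i)\Big\}.\tag{1}$$

Even the CQ algorithm may fail to converge in norm [4]. Building on Eicke's damped projection method [5], Cui, Su and Wang [6] studied the cyclic scheme

$$x_{n+1}=(1-\beta_n)x_n+\beta_nU_{[n]}\big[(1-\alpha_n)\big(x_n-\lambda_nA^*(I-T_{[n]})Ax_n\big)\big].\tag{2}$$

For directed operators with the demiclosedness property, they obtained strong convergence to the minimum-norm solution $z=P_\Omega(0)$. They gave no rate. Many inertial, self-adaptive and hybrid schemes have since been proposed with the aim of converging faster.

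For a single nonexpansive operator, acceleration is possible. Halpern's iteration has residual $O(1/n)$ [7], and this is optimal [8], even when derivatives are available [9]. For two operators, the residual bound obtained by Leuştean and Pinto [10] for a Halpern-type scheme is only $O(n^{-1/2})$. As for the distance to $z$, Barros *et al.* [11] recently proved the rate $O(n^{-\gamma/(4-2\gamma)})$ for Halpern-type iterations in Euclidean space under a Hölder error bound of order $\gamma$. We know of no lower bound matching either estimate for nonexpansive operators. It is therefore natural to ask whether any algorithm is faster than (2).

We show that, in the worst case and up to constants, none is. Let $p$ be fixed, $\|A\|\le1$ and $\|z\|\le D$. We first prove that the optimal residual after $n$ evaluations has order $D/\sqrt n$. We then assume an error bound with condition number $\kappa(t)\ge10$ at distance $t$ from $\Omega$ (Definition 5). For $\varepsilon\le D/12$, the number of evaluations needed to approximate $z$ within $\varepsilon$ is as follows.

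| Operators | Evaluations | Lower bound proved for |
|---|---|---|
| directed, or firmly nonexpansive | $\kappa^2D^2/\varepsilon^2$ | every $\kappa(\cdot)$ |
| a single firmly nonexpansive operator | $\kappa D^2/\varepsilon^2$ | every $\kappa(\cdot)$ |
| metric projections | $\kappa D/\varepsilon$ | constant $\kappa$ |

Here $\kappa$ is evaluated at a multiple of $\varepsilon^2/D$, and the multiple differs between the upper and lower bounds. The lower bounds hold in $\ell^2$ for all adaptive and randomized algorithms. Scheme (2) with $\alpha_n=1/n$ attains the first two rows.

Our lower bounds follow the method of Nemirovski and Yudin [12], in which each evaluation discloses one hidden coordinate. We also borrow their use of small offsets, and the robust chains of [13, 14]. The classical nonsmooth examples have discontinuous oracles, so they do not apply to nonexpansive operators. The new ingredient is a firmly nonexpansive operator built from one pass of selection sort. It discloses one coordinate at a time, although its residual detects the minimum over all coordinates.

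## 2 Preliminaries and notation

We write $d(x,\Omega)$ for the distance from $x$ to $\Omega$, $t^+$ for $\max\{t,0\}$, and $[n]$ for the element of $\{1,\dots,p\}$ congruent to $n$ modulo $p$.

**Definition 1** An operator $W$ with a fixed point is *directed* if $\langle x-Wx,x-w\rangle\ge\|x-Wx\|^2$ for all $x$ and all $w\in\operatorname{Fix}(W)$. It is *firmly nonexpansive* if $2W-I$ is nonexpansive.

We use the following standard facts [15]. A directed operator has a closed convex fixed point set and satisfies

$$\|Wx-w\|^2\le\|x-w\|^2-\|x-Wx\|^2,\qquad w\in\operatorname{Fix}(W).\tag{3}$$

An operator $W$ is firmly nonexpansive if and only if $G=I-W$ satisfies $\langle Gx-Gy,x-y\rangle\ge\|Gx-Gy\|^2$. In that case $G$ is nonexpansive, and $W$ is directed if it has a fixed point. Metric projections are firmly nonexpansive.

**Definition 2** Put $\rho_W(x)=\inf_y\{\|x-y\|+\|y-Wy\|\}$. The *residual* of problem (1) is

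$$r(x)=\max_{1\le i\le p}\max\{\rho_{U_i}(x),\ \rho_{T_i}(Ax)\}.$$

If $W$ is firmly nonexpansive, then $\rho_W(x)=\|x-Wx\|$. Thus $r$ is the usual residual in all our lower bounds, and the infimum serves only to accommodate discontinuous operators.

**Definition 3** A *query* is a point of $\mathcal H$ or $\mathcal K$, and its answer is the list of values of all $U_i$, respectively all $T_i$, at that point. An *algorithm* chooses each query, and an output after each number of queries, as a measurable function of a random seed and of the previous answers. It may know $A$ and all parameters of the problem class.

In the lower bounds $\mathcal H=\mathcal K=\ell^2$ and $A=I$, and we let each query return the values of all the operators.

Let $J$ be a countable set of labels. Give each $i\in J$ a *level* $\ell(i)\in\{0,1,\dots\}$ and a *threshold* $\tau_i>0$. Let $\pi_k$ be the projection of $\ell^2(J)$ onto the coordinates of level at most $k$. Call $x$ *$k$-small* if $|x_i|\le\tau_i$ whenever $\ell(i)\ge k$.

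**Definition 4** A continuous operator $W$ on $\ell^2(J)$ is a *chain operator* if

$$(I-W)x=\pi_k(I-W)\pi_kx\qquad\text{for all }k\ge1\text{ and all }k\text{-small }x.$$

A *placement* is an injection $j:J\to\mathbb N$. It transfers operators from $\ell^2(J)$ to $\ell^2$, where they act as the identity on the unused coordinates. Placement preserves firm nonexpansiveness, metric projections, residuals, distances to the solution set and the minimum-norm solution.

**Lemma 1** *Consider a problem given by finitely many chain operators. For every algorithm and every $\delta\in(0,1)$ there is a placement such that, with probability at least $1-\delta$, the output after $n$ queries is $(n+1)$-small for every $n\ge0$.*

*Proof* Split $\mathbb N$ into infinite sets $N_i$, $i\in J$, and choose $\delta_i>0$ with $\sum_i\delta_i\le\delta$. We shall take $j(i)\in N_i$. Place the labels of level $0$ arbitrarily.

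We define a fictitious run in which the $k$th query $q_k$ is answered by $q_k-\pi_k(I-W)\pi_kq_k$ for each operator $W$. This answer requires only the positions of the labels of level at most $k$.

Suppose that the labels of level below $k$ have been placed. Then the queries $q_1,\dots,q_k$ and the outputs $o_0,\dots,o_{k-1}$ of the fictitious run are well-defined random elements of $\ell^2$. Their $m$th coordinates tend to zero almost surely as $m\to\infty$. For each label $i$ of level $k$, we can therefore choose $j(i)\in N_i$ so that, with probability at least $1-\delta_i$, all these vectors have $j(i)$th coordinate at most $\tau_i$ in absolute value.

This defines the placement by induction. Outside an event of probability at most $\delta$, every $q_k$ is $k$-small and every $o_n$ is $(n+1)$-small. By Definition 4 all fictitious answers are then correct, so the fictitious run is the true run. □

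We now introduce the sorting operator. Fix $M\ge1$ and $\tau>0$. Write points of $\mathbb R^{M+1}$ as $x=(\zeta,\eta_1,\dots,\eta_M)$, where $\zeta$ has level $0$, $\eta_i$ has level $i$, and all thresholds equal $\tau$. Let $R_i$ change only $\zeta$ and $\eta_i$, by

$$(\zeta,\eta_i)\mapsto(\zeta-m,\ \eta_i+m),\qquad m=(\zeta-\eta_i-2i\tau)^+.$$

For $\tau=0$ this would exchange the two entries when they are out of order. Put

$$S=\tfrac12(I+R_M\cdots R_2R_1),\qquad a(x)=\Big(\zeta-\min_i(\eta_i+2i\tau)\Big)^+.\tag{4}$$

**Lemma 2** *The operator $S$ is a firmly nonexpansive chain operator. The $\zeta$-coordinate of $x-Sx$ equals $a(x)/2$, and its other coordinates are nonpositive. Moreover, $\operatorname{Fix}(S)=\{x:a(x)=0\}$.*

*Proof* We have $R_i=2P_i-I$, where $P_i$ is the projection onto the half-space $\{\zeta\le\eta_i+2i\tau\}$. Hence each $R_i$ is nonexpansive, and $S$ is firmly nonexpansive.

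The map $R_i$ replaces $\zeta$ by $\min\{\zeta,\eta_i+2i\tau\}$ and does not decrease $\eta_i$. No other factor changes $\eta_i$. This gives the assertions on the coordinates. If $a(x)=0$, then every $R_i$ fixes $x$, which gives the fixed point set.

Let $x$ be $k$-small with $k<M$. After $R_k$ has been applied, the first coordinate is at most $(2k+1)\tau$. For $i>k$ we have $\eta_i+2i\tau\ge(2k+1)\tau$, so the remaining factors do nothing. The same holds for $\pi_kx$. Since $R_1,\dots,R_k$ involve only coordinates of level at most $k$, the chain identity follows. For $k\ge M$ it is trivial. □

The next lemma allows us to compute minimum-norm solutions with $\tau=0$.

**Lemma 3** *Let $J$ be finite and let all thresholds equal $\tau$. Suppose that the closed convex sets $\Omega_\tau\subset\ell^2(J)$ decrease to $\Omega_0\neq\emptyset$ as $\tau\downarrow0$. Put $z_\tau=P_{\Omega_\tau}(0)$, and assume $\|z_0-\pi_nz_0\|\ge3\varepsilon/2$, where $\varepsilon>0$. Then $\|z_\tau\|\le\|z_0\|$, and for sufficiently small $\tau>0$ every $(n+1)$-small $x$ satisfies $\|x-z_\tau\|>\varepsilon$.*

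*Proof* The norm bound follows from $\Omega_0\subset\Omega_\tau$. Each cluster point of $z_\tau$ as $\tau\downarrow0$ lies in $\Omega_0$ and has norm at most $\|z_0\|$. Hence $z_\tau\to z_0$. It remains to note that

$$\|x-z_\tau\|\ge3\varepsilon/2-\tau\sqrt{|J|}-\|z_\tau-z_0\|.\qquad\square$$

Two known estimates will be needed in Section 4.

**Lemma 4** (Lieder [7]) *Let $W$ be nonexpansive with a fixed point $w$. If $y_1=0$ and $y_{n+1}=\frac{n}{n+1}Wy_n$, then $\|y_n-Wy_n\|\le2\|w\|/n$.*

**Lemma 5** (Nesterov [16]; see [17, Theorem 4.4]) *Let $F$ be convex with $L$-Lipschitz gradient and a minimizer $u$. Starting from $w$, the accelerated gradient method uses $m$ gradients to produce a point $w'$ with $F(w')-F(u)\le2L\|w-u\|^2/(m+1)^2$.*

## 3 Algorithm and its complexity analysis

The problem treated in this section is the following.

**Problem 1** Solve (1), where all $U_i$ and $T_i$ are directed, $\|A\|\le1$, $\Omega\ne\emptyset$, and $z=P_\Omega(0)$ satisfies $\|z\|\le D$.

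**Definition 5** Let $\kappa:(0,\infty)\to[10,\infty)$ be nonincreasing. Problem 1 is *$\kappa$-regular* if

$$d(x,\Omega)\le\max\{t,\ \kappa(t)r(x)\}\qquad\text{for all }t>0\text{ and }\|x\|\le2D.\tag{5}$$

A constant function $\kappa$ gives linear regularity, $d(x,\Omega)\le\kappa r(x)$. More generally, (5) holds for some $\kappa$ whenever $r(x_n)\to0$ implies $d(x_n,\Omega)\to0$ on the ball of radius $2D$.

We take $\alpha_n=1/n$, $\beta_n=\lambda_n=1$ and $x_1=0$ in (2):

$$v_n=x_n-A^*(I-T_{[n]})Ax_n,\qquad y_n=\Big(1-\frac1n\Big)v_n,\qquad x_{n+1}=U_{[n]}y_n.\tag{6}$$

Each step costs two queries. The following quantities are available during the run:

$$a_n=\|(I-T_{[n]})Ax_n\|,\qquad b_n=\|y_n-x_{n+1}\|,$$
$$e_n=a_n+\|v_n-y_n\|+b_n,\qquad \sigma_n=\sum_{m=n-p+1}^ne_m\quad(n\ge p).$$

**Theorem 1** *Let (6) be applied to Problem 1.*

(i) *If $N\ge4p$ and $n$ minimizes $\sigma_n$ over $N/2<n\le N$, then $r(y_n)\le48pD/\sqrt N$.*

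(ii) *If the problem is $\kappa$-regular, then for all $N\ge1$ and $t>0$,*

$$\|x_{N+1}-z\|^2\le2Dt+\frac{64p^4D^2\kappa(t)^2}{N}.$$

*Proof* We begin with a weighted form of the basic inequality in [6]. Put $s_n=\|x_n-z\|^2$. Since $T_{[n]}$ is directed and $\|A\|\le1$,

$$\|v_n-z\|^2\le s_n-2a_n^2+\|A\|^2a_n^2\le s_n-a_n^2.$$

We also have $y_n-z=(1-\frac1n)(v_n-z)-\frac1nz$. By (3) and induction, $x_n$, $v_n$ and $y_n$ all lie within $D$ of $z$. In particular, $\|y_n\|\le2D$ and $\|v_n-y_n\|\le2D/n$.

The inequality $\|u+w\|^2\le\|u\|^2+2\langle w,u+w\rangle$ and (3) give

$$s_{n+1}\le\Big(1-\frac1n\Big)^2(s_n-a_n^2)+\frac2n\langle z,z-y_n\rangle-b_n^2.$$

Because $z=P_\Omega(0)$, we have

$$\langle z,z-y\rangle\le\langle z,P_\Omega y-y\rangle\le D\,d(y,\Omega)\qquad(y\in\mathcal H).\tag{7}$$

Multiplying the previous estimate by $n^2$ and summing, we obtain

$$N^2s_{N+1}+\sum_{n=1}^N(n-1)^2(a_n^2+b_n^2)\le2D\sum_{n=1}^Nn\,d(y_n,\Omega).\tag{8}$$

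Next, the path $x_m,v_m,y_m,x_{m+1}$ has length at most $e_m$. Hence for $n-p<m\le n$ both $x_m$ and $y_m$ lie within $\sigma_n$ of $y_n$. Use $y_m$ and $Ax_m$ in the infima of Definition 2. Since $[m]$ runs through all indices,

$$r(y_n)\le2\sigma_n.\tag{9}$$

We also record that

$$(m-1)e_m\le(m-1)(a_m+b_m)+2D.\tag{10}$$

(i) Since $d(y_n,\Omega)\le D$, the right side of (8) is at most $2D^2N^2$. By (10),

$$\sum_{m=1}^N(m-1)^2e_m^2\le6D^2N^2+12D^2N\le18D^2N^2.$$

Every $e_m$ occurring in a sum $\sigma_n$ with $n>N/2$ has $m-1>N/4$. Consequently,

$$\sum_{N/2<n\le N}\sigma_n^2\le p^2\sum_{N/4+1<m\le N}e_m^2\le288p^2D^2.$$

The left side has at least $N/2$ terms, so the smallest $\sigma_n$ is at most $24pD/\sqrt N$. Now apply (9).

(ii) For $n\le p$ use $d(y_n,\Omega)\le D$. For $n>p$, (5) and (9) give $d(y_n,\Omega)\le t+2\kappa(t)\sigma_n$. In the latter case each $e_m$ occurs in at most $p$ sums $\sigma_n$, and for these $m\ge2$ and $n\le2p(m-1)$. With $B=8p^2D\kappa(t)$, the right side of (8) is therefore at most

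$$2p^2D^2+2DtN^2+B\sum_{m=2}^N(m-1)e_m.$$

By (10) and $B\ge8D$,

$$B(m-1)e_m-(m-1)^2(a_m^2+b_m^2)\le\frac{B^2}2+2BD\le B^2.$$

As $2p^2D^2\le B^2$, we conclude that $N^2s_{N+1}\le2DtN^2+B^2N$. □

We next show that neither part of Theorem 1 can be improved in order. In the following two theorems, $p\ge1$, $D>0$ and $\delta\in(0,1)$ are arbitrary. The problems are instances of Problem 1 in $\ell^2$ with $A=I$, $U_i=U$ and $T_i=P_Q$ for all $i$, where $U$ is firmly nonexpansive.

**Theorem 2** *For every algorithm and every $n$ there is such a problem, with $Q$ a half-space, for which the output $x$ after $n$ queries satisfies*

$$r(x)\ge\frac{D}{4\sqrt{n+2}}$$

*with probability at least $1-\delta$.*

*Proof* Put $M=n+1$, $s=D/\sqrt{n+2}$ and $\tau=s/(8M+4)$. Take $U=S$ from (4) and $Q=\{\zeta\ge s\}$. Both $U$ and $P_Q$ are chain operators. The point $(s,\dots,s)$ is a solution of norm $D$.

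Choose the placement from Lemma 1. With probability at least $1-\delta$, the output has $|\eta_M|\le\tau$, and then $a(x)\ge\zeta-s/4$. Now $r(x)\ge s-\zeta$, and $r(x)\ge a(x)/2$ by Lemma 2. Hence

$$3r(x)\ge(s-\zeta)+(\zeta-s/4)=3s/4.\qquad\square$$

**Remark 1** Halpern's iteration for $(U+P_Q)/2$ makes the residual of this average $O(1/n)$. There is no conflict with Theorem 2, because $x-Ux$ and $x-P_Qx$ can nearly cancel. The theorem shows that no algorithm can make both of them $o(n^{-1/2})$ in the worst case.

**Theorem 3** *Let $\kappa$ be as in Definition 5, let $0<\varepsilon\le D/12$, and let*

$$n\le\frac{\kappa(18\varepsilon^2/D)^2D^2}{5000\,\varepsilon^2}.$$

*For every algorithm there is a $\kappa$-regular problem of the above form, with $Q$ a polyhedron, for which the output $x$ after $n$ queries satisfies $\|x-z\|>\varepsilon$ with probability at least $1-\delta$.*

*Proof* By dilation we may assume $D=1$. Put $\theta=9\varepsilon^2\le1/16$. We first carry out the construction for any $\beta\ge1$ and any $n\le\beta^2/(8\theta)$. Let

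$$M=\lfloor\beta^2/(2\theta)\rfloor-1,\qquad s=\theta/\beta.$$

Since $\beta^2/(8\theta)\ge2$, we have

$$\mu:=\frac{(M+1)\theta}{\beta^2}\le\frac12,\qquad (M-n)s^2\ge\frac{\beta^2}{4\theta}\,s^2=\Big(\frac{3\varepsilon}2\Big)^2.\tag{11}$$

Add to $(\zeta,\eta_1,\dots,\eta_M)$ a coordinate $\xi$ of level $0$. Let $U$ act as $S$ on $(\zeta,\eta)$ and leave $\xi$ unchanged. Put

$$Q=\{\xi+\beta\zeta\ge1,\ \ \xi\ge1-\theta,\ \ \eta_i\ge-\tau\ \text{for all }i\}.$$

This set is the product of a polygon in the $(\xi,\zeta)$-plane and $M$ half-lines, so $P_Q$ is a chain operator. The solution set is

$$\Omega_\tau=Q\cap\{\zeta\le\eta_i+2i\tau\ \text{for all }i\}.$$

As $\tau\downarrow0$, it decreases to the set $\Omega_0$ given by the same inequalities with $\tau=0$.

*Step 1. The minimum-norm solution.* The point $z_0$ with $\xi=1-\theta$ and $\zeta=\eta_i=s$ belongs to $\Omega_0$. For any $x\in\Omega_0$,

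$$\langle z_0,x\rangle\ge(1-\theta)\xi+(M+1)s\zeta=\mu(\xi+\beta\zeta)+(1-\theta-\mu)\xi\ge\mu+(1-\theta-\mu)(1-\theta).$$

Equality holds throughout for $x=z_0$. Hence $z_0=P_{\Omega_0}(0)$, and $\|z_0\|^2=(1-\theta)^2+\mu\theta\le1$. By (11) and Lemma 3, we can fix $\tau>0$ so that the minimum-norm solution has norm at most one and is farther than $\varepsilon$ from every $(n+1)$-small point.

*Step 2. The error bound.* We claim that for all $x$,

$$d(x,\Omega_\tau)\le5r(x)+\min\{4\beta r(x),\ \theta\}.\tag{12}$$

Write $r=r(x)$ and $y=P_Qx=(\xi,\zeta,\eta)$. Then $\|x-y\|\le r$. Since $I-U$ is nonexpansive, Lemma 2 gives $a(y)\le2\|y-Uy\|\le4r$.

If $a(y)=0$, then $y\in\Omega_\tau$. Otherwise, lower $\zeta$ by $a(y)$ to $\zeta'=\min_i(\eta_i+2i\tau)$, which is positive. Then replace $\xi$ by $\max\{\xi,1-\beta\zeta'\}$. The resulting point lies in $\Omega_\tau$. The increase in $\xi$ is at most $\beta a(y)$, because $\xi+\beta\zeta\ge1$. It is also at most $\theta$, because $\xi\ge1-\theta$ and $\zeta'>0$. This proves (12).

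*Step 3. The choice of $\beta$.* Take $\beta=\kappa(2\theta)/8$, which exceeds $1$. The hypothesis on $n$ implies $n\le\beta^2/(8\theta)$.

To verify (5), suppose that $d(x,\Omega_\tau)>t$. If $d(x,\Omega_\tau)\ge2\theta$, then (12) gives $d(x,\Omega_\tau)\le10r\le\kappa(t)r$. Otherwise $t<2\theta$, and

$$d(x,\Omega_\tau)\le(5+4\beta)r\le\kappa(2\theta)r\le\kappa(t)r.$$

Thus the problem is $\kappa$-regular. Lemma 1 and Step 1 complete the proof. □

By Theorem 1(ii) with $t=\varepsilon^2/(4D)$, scheme (6) reaches accuracy $\varepsilon$ once

$$N\ge128p^4\kappa\big(\varepsilon^2/(4D)\big)^2D^2/\varepsilon^2.$$

Together with Theorem 3, this gives the first row of the table in Section 1. For Hölder error bounds it takes the following form.

**Corollary 4** *Let $D=1$, $0<\gamma\le1$ and $c\ge30$. Consider all instances of Problem 1 in $\ell^2$ such that $d(x,\Omega)\le c\,r(x)^\gamma$ for $\|x\|\le2$. As $\varepsilon\to0$, the least number of queries that guarantees $\|x-z\|\le\varepsilon$ with probability at least $1/2$ is*

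$$\Theta\big(\varepsilon^{-(4-2\gamma)/\gamma}\big),$$

*with constants depending only on $p$, $c$ and $\gamma$. Scheme (6) attains this order. The order is the same if the operators are required to be firmly nonexpansive.*

*Proof* Put $\kappa(t)=\max\{10,\ c^{1/\gamma}t^{1-1/\gamma}\}$. If the Hölder bound holds and $d:=d(x,\Omega)>t$, then

$$d\le c^{1/\gamma}d^{1-1/\gamma}r(x)\le\kappa(t)r(x).$$

Conversely, letting $t\uparrow d$ in (5) gives $d\le\max\{10r(x),\ c\,r(x)^\gamma\}$. Since $r(x)\le d\le3$ and $c\ge30$, the second term is the larger one.

The class therefore consists exactly of the $\kappa$-regular problems. Apply Theorems 1 and 3, with $\delta=1/4$. □

The hard problem in Theorem 3 depends on $\varepsilon$. Under linear regularity, the exponent $1/2$ is sharp even for one fixed problem.

**Corollary 5** *For every algorithm and every $\delta\in(0,1)$ there is a problem in $\ell^2$, given by a firmly nonexpansive $U$ and a projection $P_Q$, with the following properties. We have $\|z\|\le1$ and $d(x,\Omega)\le13r(x)$ for all $x$. With probability at least $1-\delta$, the outputs $o_n$ satisfy*

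$$\|o_n-z\|\ge\frac1{24\sqrt n\,\log_2(2n)}\qquad\text{for all }n\ge1.$$

*Proof* For $m\ge1$, take the problem of Steps 1 and 2 above with $\beta=1$, $\theta=2^{-m-3}$ and $n=2^m$, and dilate it by $1/(2m)$. Form the Hilbert direct sum of these problems, keeping the levels and dilating the thresholds.

The minimum-norm solutions of the blocks have squared norms summing to less than one, and together they form $z$. The direct sums of the operators are therefore well defined, and they are firmly nonexpansive chain operators. By (12), each block has an error bound with constant $9$. Hence the sum has one with constant $9\sqrt2<13$.

Apply Lemma 1. Given $n$, let $m\ge1$ be least with $2^m\ge n$, so that $2^m\le2n$. The error in block $m$ alone is at least $\frac1{2m}\cdot\frac13\,2^{-(m+3)/2}$, which gives the stated bound. □

## 4 Some applications

The hard problems of Section 3 contain two operators, one of which is not a projection. We now show that the complexity changes when either feature is removed.

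**Problem 2** Solve Problem 1 with $p=1$, $T_1=I$ and a firmly nonexpansive operator $U_1=U$. Thus $\Omega=\operatorname{Fix}(U)$ and $r(x)=\|x-Ux\|$.

**Theorem 6** *On every $\kappa$-regular instance of Problem 2, scheme (6) satisfies*

$$\|x_{N+1}-z\|^2\le2Dt+\frac{4D^2\kappa(t)}N\qquad(t>0).$$

*Conversely, let $0<\varepsilon\le D/12$, $\delta\in(0,1)$ and $n\le\kappa(18\varepsilon^2/D)D^2/(600\varepsilon^2)$. For every algorithm there is a $\kappa$-regular instance in $\ell^2$ on which the error after $n$ queries exceeds $\varepsilon$ with probability at least $1-\delta$.*

*Proof* Here $y_1=0$ and $y_{n+1}=\frac n{n+1}Uy_n$. Lemma 4 and (5) give $d(y_n,\Omega)\le t+2D\kappa(t)/n$. Substituting this in (8) proves the upper bound.

For the lower bound, assume $D=1$. Put $\theta=9\varepsilon^2$ and $\beta^2=\kappa(2\theta)/8$, and define $M$ and $s$ as in the proof of Theorem 3. Then $n\le\beta^2/(8\theta)$, so (11) holds. We work with the coordinates $(\xi,\eta)$ and eliminate $\zeta$ through the affine map

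$$L(\xi,\eta)=\big((1-\xi)/\beta,\ \eta\big).$$

Its linear part $L_0$ has norm at most one. Put

$$G_1=L_0^*(I-S)L,\qquad G_2=I-P_E,\qquad U=I-\tfrac12(G_1+G_2),$$

where $E=\{\xi\ge1-\theta,\ \eta_i\ge-\tau\text{ for all }i\}$. Each $G_k$ satisfies $\langle G_kx-G_ky,x-y\rangle\ge\|G_kx-G_ky\|^2$, and hence so does their average. Thus $U$ is firmly nonexpansive. It is a chain operator, since $S$ and $P_E$ are, and $L$ changes only a coordinate of level $0$.

By Lemma 2, all coordinates of $G_1x$ are nonpositive, and its $\xi$-coordinate is $-a(Lx)/(2\beta)$. All coordinates of $G_2x$ are nonpositive as well. There is no cancellation, so

$$\|G_2x\|\le2r(x),\qquad a(Lx)\le4\beta r(x),\qquad\Omega_\tau=\{x\in E:a(Lx)=0\}.$$

The point $y=P_Ex$ dominates $x$ coordinatewise, so $a(Ly)\le a(Lx)$. Raising its $\xi$-coordinate by $\beta a(Ly)$ produces a solution. Also, $\beta a(Ly)\le\theta$ because $y\in E$. Therefore

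$$d(x,\Omega_\tau)\le2r(x)+\min\{4\beta^2r(x),\ \theta\}.$$

This implies $\kappa$-regularity exactly as in Step 3 above.

Finally, let $z_0=(1-\theta,s,\dots,s)\in\Omega_0$ and $\mu'=M\theta/\beta^2\le1/2$. Every $x\in\Omega_0$ has $\eta_i\ge(1-\xi)/\beta$, whence

$$\langle z_0,x\rangle\ge\mu'+(1-\theta-\mu')\xi\ge\mu'+(1-\theta-\mu')(1-\theta)=\|z_0\|^2.$$

Thus $z_0=P_{\Omega_0}(0)$, and $\|z_0\|^2=(1-\theta)^2+\mu'\theta\le1$. The conclusion follows from (11) and Lemmas 3 and 1. □

In the setting of Corollary 4, the complexity of Problem 2 is therefore $\Theta(\varepsilon^{-2/\gamma})$, and (6) is again optimal.

We turn to the multiple-set split feasibility problem.

**Problem 3** Solve Problem 1 with $U_i=P_{C_i}$ and $T_i=P_{Q_i}$, where $C_i$ and $Q_i$ are closed convex sets.

Here we combine a vanishing Tikhonov term with restarted acceleration. This is a familiar approach, and related upper bounds are known in bilevel optimization (see, *e.g.*, [18]). Put

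$$f(x)=\frac1{4p}\sum_{i=1}^p\big(d(x,C_i)^2+d(Ax,Q_i)^2\big),\qquad F_k(x)=f(x)+\frac{4^{-k}}2\|x\|^2.$$

Each $\nabla F_k$, $k\ge0$, is $2$-Lipschitz and costs two queries. Let $w_0=0$. For $k\ge1$, obtain $w_k$ from $w_{k-1}$ by $15\cdot2^k$ steps of the accelerated gradient method applied to $F_k$.

**Theorem 7** *On every $\kappa$-regular instance of Problem 3, the point $w_k$ costs fewer than $60\cdot2^k$ queries and satisfies*

$$\|w_k-z\|\le2\sqrt{Dt}+2^{1-k}\sqrt p\,D\kappa(t)\qquad(t>0).$$

*Conversely, let $\kappa\ge10$ be constant, $0<\varepsilon\le D/12$, $\delta\in(0,1)$ and $n\le\kappa D/(24\varepsilon)$. For every algorithm there is a $\kappa$-regular instance in $\ell^2$, with $A=I$ and two polyhedra, on which the error after $n$ queries exceeds $\varepsilon$ with probability at least $1-\delta$.*

*Proof* Let $u_k$ minimize $F_k$, and put $\mu=4^{-k}$. By strong convexity,

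$$F_k(u_k)+\frac\mu2\|u_k-z\|^2\le F_k(z)=\frac\mu2\|z\|^2.$$

Hence $\|u_k\|\le D$ and $\|u_k-z\|^2\le\langle z,z-u_k\rangle-f(u_k)/\mu$. Using (7), (5) and $f\ge r^2/(4p)$, we get

$$\|u_k-z\|^2\le Dt+D\kappa(t)r(u_k)-\frac{r(u_k)^2}{4p\mu}\le Dt+p\mu D^2\kappa(t)^2.$$

Thus $\|u_k-z\|\le\Delta_k:=\sqrt{Dt}+2^{-k}\sqrt p\,D\kappa(t)$.

We show by induction that $\|w_k-u_k\|\le\Delta_k$. This is clear for $k=0$. If it holds for $k-1$, then $\|w_{k-1}-u_k\|\le2\Delta_{k-1}+\Delta_k\le5\Delta_k$. Lemma 5 and strong convexity give

$$\|w_k-u_k\|^2\le\frac8{225}\|w_{k-1}-u_k\|^2\le\Delta_k^2.$$

The upper bound follows.

For the lower bound we divide a chain into odd and even links, as in [13]. Assume $D=1$, and put

$$\beta=\kappa/3,\qquad M=\lfloor\beta/(3\varepsilon)\rfloor,\qquad h=(2M)^{-1/2},\qquad s=\beta h/M.$$

Then $M\ge\beta/(4\varepsilon)\ge\max\{\beta,2n\}$. Take coordinates $\xi_1,\dots,\xi_M$ of level $0$ and coordinates $\eta_i$ of level $i$, $1\le i\le M$, all with threshold $\tau$. With the constant $\eta_0=s$, define

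$$E_i=\{\xi_i\ge h+\beta(\eta_{i-1}-\eta_i-2\tau)^+\},\qquad C=\bigcap_{i\text{ odd}}E_i,\qquad Q=\bigcap_{i\text{ even}}E_i.$$

Links of equal parity involve disjoint coordinates, so $P_C$ and $P_Q$ act link by link. If $x$ is $k$-small and $i>k$, then $\eta_{i-1}-\eta_i\le2\tau$. In that case projection onto $E_i$ merely replaces $\xi_i$ by $\max\{\xi_i,h\}$. Hence $P_C$ and $P_Q$ are chain operators.

The violation of the $i$th inequality is at most $\sqrt{1+2\beta^2}\,d(x,E_i)$. Raising each $\xi_i$ by this violation produces a solution. Therefore

$$d(x,\Omega_\tau)^2\le(1+2\beta^2)\big(d(x,C)^2+d(x,Q)^2\big)\le\kappa^2r(x)^2.$$

Let $z_0\in\Omega_0$ be the point with $\xi_i=h$ and $\eta_i=s$ for all $i$. For $x\in\Omega_0$, put $V=\sum_i(\eta_{i-1}-\eta_i)^+$. Then $\sum_i\xi_i\ge Mh+\beta V$ and $\eta_i\ge s-V$. Since $\beta h=Ms$,

$$\langle z_0,x\rangle\ge Mh^2+Ms^2+(\beta h-Ms)V=\|z_0\|^2.$$

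Thus $z_0=P_{\Omega_0}(0)$. Moreover,

$$\|z_0\|^2=\frac12+\frac{\beta^2}{2M^2}\le1,\qquad\|z_0-\pi_nz_0\|\ge s\sqrt{M/2}=\frac\beta{2M}\ge\frac{3\varepsilon}2.$$

Lemmas 3 and 1 complete the proof. □

**Remark 2** For constant $\kappa$ and fixed $p$, Theorem 7 gives the complexity $\Theta(\kappa D/\varepsilon)$, the square root of that of the general SCFP. For metric projections and nonconstant $\kappa$, we have not proved a matching lower bound. We have not optimized the dependence on $p$, and our lower bounds make no assertion about a fixed finite dimension.
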